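\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Low-Frequency Bias of\\ In-Context Learning of Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that reads a random walk on a graph develops hidden representations that reproduce the shape of the graph. Yang, Tanaka and Hu explained this by a double convergence theorem: under structural assumptions on attention, the representations concentrate on a dominant eigenspace of a graph operator as first the context and then the depth grow. Their proof imports a concentration inequality for Markov chains and carries explicit error bounds through every layer. In this paper, we give a short, self-contained proof that does neither. It rests on the observation that attention which forgets early positions sends vanishing errors to vanishing errors, however slowly they vanish. The conclusion holds with probability one instead of $0.99$, and for continuous instead of Lipschitz feedforward maps. The hypotheses as originally printed need a correction. We prove the theorem under those that the original argument uses, and show that the corrected spectral gap condition is sharp.
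\end{abstract}

\section{Introduction}

In-context learning can change how a large language model represents words. \citet{park} placed words on the nodes of a graph, prompted a model with a random walk on it, and found the layout of the graph in the leading principal components of the hidden representations. They named this phenomenon In-Context Learning of Representations.

\citet{yth}, henceforth YTH, gave a theoretical account for deep Transformers with structured attention maps. Their main result (YTH, Theorem 2) says that, for long contexts and many layers, the high-frequency part of the representations is negligible compared with the low-frequency part. The statement concerns an iterated limit and contains no rate. Its proof, the only one we know of, nevertheless establishes a rate at every layer, and depends on ten other numbered results.

In this paper, we prove the theorem from two short auxiliary statements, both proved here. We keep the division into two processes introduced by YTH.

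\begin{enumerate}
\item \textbf{Context-wise Process}: We only ask that the representation at position $k$ be a function of the $k$-th token plus an error tending to zero. Attention preserves this property, by splitting one sum in two (Theorem~\ref{thm:context}). Sums and continuous maps preserve it automatically, so no constants have to be tracked across layers.
\item \textbf{Layer-wise Process}: On the limiting representations, an attention layer multiplies each non-constant graph frequency by a scalar. This is one matrix identity, and iterating it gives the main result (Theorem~\ref{thm:main}).
\end{enumerate}

Our contributions are the following:
\begin{enumerate}
\item We prove the main theorem of YTH with no concentration inequality, summation by parts or propagation of rates, and obtain it almost surely (Sections~\ref{sec:context} and~\ref{sec:layer});
\item We show that the printed spectral gap condition is insufficient, and that the condition used in the original proof is sharp (Section~\ref{sec:sharp});
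\item We show that the same decomposition also gives a context-wise rate, for readers who need one (Section~\ref{sec:rates}).
\end{enumerate}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:context} and~\ref{sec:layer} state the results, Section~\ref{sec:discussion} compares them with the original ones, and Section~\ref{sec:summary} concludes. The entire proof of the main theorem is in Appendices~\ref{app:context} and~\ref{app:layer}.

\section{Background}\label{sec:background}

The model, its assumptions and the theorem are due to YTH. The tools we substitute for theirs are classical, and this section records where they come from.

\paragraph{Long-Context Limits}
A row-stochastic matrix whose columns tend to zero preserves limits of sequences. This is the easy direction of the Silverman--Toeplitz theorem \citep{toeplitz}, and our treatment of attention is an instance of its proof. Related limits have been studied for other Transformer models. \citet{hu} use Ces\`aro averages and an induction on layers, also without rates, for prompts that repeat a fixed block. \citet{xu} study a long-context regime in which the last hidden state becomes a function of the current token. Our only probabilistic ingredient is the law of large numbers for finite Markov chains \citep[Theorem 1.10.2]{norris}. We include a proof by Rajchman's method of passing to square indices \citep[see][Section 5.1]{chung}. It replaces the inequality of \citet{fan} used by YTH.

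\paragraph{Spectral Bias Across Layers}
Repeated graph convolution favors the dominant eigenvectors of the aggregation matrix, an effect known as over-smoothing \citep{oono}. \citet{digiovanni} show that either low or high frequencies can dominate, and \citet{roth} simplifies this theory by viewing it as power iteration. The layer-wise argument of YTH is a power iteration too. Ours is the same idea, written in matrix form.

\paragraph{Structure of Attention Maps}
The attention maps assumed by YTH generalize induction heads \citep{olsson}. \citet{arditi} gives evidence that induction circuits account for performance on the graph task, and proposes that the geometry comes from mixing the representations of neighbors. Like YTH, we take the structure of attention as a hypothesis.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\bm 1$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices; the proofs work unchanged for the spectral norm. A map $\sigma:\mathbb R^d\to\mathbb R^d$ acts on a matrix column by column. For a sequence of vectors $\mathcal V=\{\bm v_k\}_{k=1}^n$ and an $n\times n$ matrix $\bm A$, we put $\bm A\mathcal V=\{\sum_j a_{k,j}\bm v_j\}_{k=1}^n$.

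\subsection{Data Generation}

Let $\mathcal G$ be a connected undirected graph on the vocabulary $[c]$, with adjacency entries $\widetilde w_{x,y}\in\{0,1\}$. Let $\bm P$ be the transition matrix of the random walk on $\mathcal G$. It is irreducible, so it has a unique stationary distribution $\bm\pi$, whose entries are positive.\footnote{YTH also describe $\bm\pi$ as the normalized Perron vector of the adjacency matrix. For the simple random walk on an irregular graph this is in general a different vector, and their proof uses stationarity. Our proof allows any irreducible $\bm P$.} Define
\[
w_{x,y}=\widetilde w_{x,y}\pi_x\pi_y,\qquad \bm W=\{w_{x,y}\},\qquad \bm D=\operatorname{diag}(\bm W\bm 1),\qquad \bm M=\bm D^{-1/2}\bm W\bm D^{-1/2}.
\]

The tokens are $x_k=k$ for $k\le c$, followed by a walk $x_{c+1},x_{c+2},\dots$ started from $\bm\pi$. The prompt consists of the first $n>c$ tokens. Let $\bm\chi_j\in\mathbb R^c$ be the standard basis vector indexed by $x_j$, so that $\bm p_k=\frac1k\sum_{j\le k}\bm\chi_j$ lists the empirical frequencies of the words. Let $n_{[x]}$ be the last position in $[n]$ at which the word $x$ occurs.

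\subsection{Model Architecture}

An \textbf{attention map} is a non-negative, lower-triangular matrix whose rows sum to one. Given embeddings $\bm B=[\bm b_1,\dots,\bm b_c]\in\mathbb R^{d\times c}$, attention maps $\bm A^{(\ell)}\in\mathbb R^{n\times n}$ and feedforward (FFN) maps $\sigma^{(\ell)}:\mathbb R^d\to\mathbb R^d$, the model computes
\begin{equation}\label{eq:model}
\bm v_k^{(1)}=\bm b_{x_k},\qquad \bm v_k^{(\ell+1)}=\sigma^{(\ell)}\Big(\sum_{j\le k}a^{(\ell)}_{k,j}\bm v_j^{(\ell)}\Big).
\end{equation}
We study the matrix $\bm V_n^{(L)}\in\mathbb R^{d\times c}$ whose $x$-th column is $\bm v^{(L)}_{n_{[x]}}$. The attention maps may depend on the tokens and on $n$. The embeddings, the FFN maps and the parameters $\psi,\rho$ introduced below stay fixed as $n$ grows, as they do in YTH.

\subsection{Methodology Outline}

We fix one realization of the walk on which $\bm p_k\to\bm\pi$, and argue deterministically from there. Since $n\to\infty$ is taken at fixed depth, an error passes through only finitely many layers, and its speed of decay is irrelevant.

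Accordingly, we call a quantity indexed by $k\le n$ an $o(1)$ term if its norm is at most $\varepsilon_k$ for some real sequence $\varepsilon_k\to0$ that does not depend on $n$. The sequence may depend on the realization and on the layer. Replacing $\varepsilon_k$ by $\sup_{j\ge k}\varepsilon_j$, we can always take it to be non-increasing.

\section{Context-wise Convergence}\label{sec:context}

We first describe the property that is passed from layer to layer. It weakens the notion of a good sequence in YTH, which prescribes an error of at most $\gamma/\sqrt k$.

\begin{definition}\label{def:latent}
A sequence $\mathcal V=\{\bm v_k\}$ has \textbf{latent representation} $\bm Z=[\bm z_1,\dots,\bm z_c]\in\mathbb R^{d\times c}$, a matrix not depending on $n$, if $\bm v_k=\bm z_{x_k}+o(1)$.
\end{definition}

The next definition collects the assumptions of YTH on a single attention map. For a function $f$ from words to non-empty sets of words and a positive vector $\bm p\in\mathbb R^c$, let $\bm Q^f(\bm p)$ be the $c\times c$ matrix with entries
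\[
q^f_{x,y}(\bm p)=\frac{p_y}{\sum_{y'\in f(x)}p_{y'}}\quad\text{if }y\in f(x),\qquad q^f_{x,y}(\bm p)=0\quad\text{otherwise}.
\]

\begin{definition}
An attention map $\bm A$ is \textbf{nice} with parameter $\psi$ if
\begin{equation}\label{eq:nice}
\sum_{i\le j}a_{k,i}\le\frac{\psi j}{k}\qquad\text{for all }j\le k\le n.
\end{equation}
Let $m_{k,y}=\sum_{j\le k:\,x_j=y}a_{k,j}$ be the weight that row $k$ gives to the word $y$. A nice map \textbf{reflects} $f$ if, for every $k>c$, we have $m_{k,y}=0$ whenever $y\notin f(x_k)$, and
\begin{equation}\label{eq:reflect}
\big|m_{k,y}-q^f_{x_k,y}(\bm p_k)\big|\le\frac{\psi}{\sqrt k}\qquad\text{for all }y\in[c].
\end{equation}
\end{definition}

Randomness enters only through the following classical fact.

\begin{lemma}\label{lem:lln}
The event $E=\{\bm p_k\to\bm\pi\}$ has probability one.
\end{lemma}

On this event, attention acts on latent representations as a fixed matrix.

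\begin{theorem}\label{thm:context}
On $E$, if $\mathcal V$ has latent representation $\bm Z$ and $\bm A$ is a nice attention map that reflects $f$, then $\bm A\mathcal V$ has latent representation $\bm Z\,\bm Q^f(\bm\pi)^\top$.
\end{theorem}

\section{Layer-wise Convergence}\label{sec:layer}

We now stack the layers, under the structural assumptions of YTH.

\paragraph{Attention Maps.}
Each attention map is a convex combination
\begin{equation}\label{eq:mix}
\bm A^{(\ell)}=\rho_A^{(\ell)}\bm A^{(\ell,A)}+\rho_B^{(\ell)}\bm A^{(\ell,B)}+\rho_O^{(\ell)}\bm A^{(\ell,O)}+\rho_T^{(\ell)}\bm A^{(T)}.
\end{equation}
The first three maps are nice, each with its own parameter. They reflect, in order, $f_A(x)=\{x\}$, $f_B(x)=\{y:\widetilde w_{x,y}=1\}$ and $f_O(x)=[c]$. The last is an attention sink: each row puts all of its weight on position $1$.

\paragraph{The Role of FFN.}
The FFN maps may distort a band of frequencies only by bounded factors.

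\begin{definition}
Let $\bm U$ be a matrix with orthonormal columns in $\mathbb R^c$, and let $\gamma_1,\gamma_2>0$. A map $\sigma$ is a \textbf{great mapping} for $(\gamma_1,\gamma_2,\bm U)$ if every $\bm Z\in\mathbb R^{d\times c}$ satisfies
\[
\gamma_1\|\bm Z\bm D^{1/2}\bm U\|\le\|\sigma(\bm Z)\bm D^{1/2}\bm U\|\le\gamma_2\|\bm Z\bm D^{1/2}\bm U\|.
\]
\end{definition}

\subsection{Main Results}

The symmetric matrix $\bm M$ fixes $\bm D^{1/2}\bm 1$. Normalize this vector to $\bm f_1$ and complete it to an orthogonal matrix $[\bm f_1\ \bm X\ \bm Y]$ of eigenvectors, so that, for some $2\le q<c$,
\[
\bm M\bm X=\bm X\bm\Lambda,\quad \bm\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_q),\qquad
\bm M\bm Y=\bm Y\bm\Lambda',\quad \bm\Lambda'=\operatorname{diag}(\lambda_{q+1},\dots,\lambda_c).
\]
Any order of $\lambda_2,\dots,\lambda_c$ is allowed. YTH sort them by decreasing absolute value, while sorting by decreasing value makes $\bm X$ the band of lowest non-zero Laplacian frequencies.

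\begin{definition}
The \textbf{spectral gap} of layer $\ell$ between $\bm X$ and $\bm Y$ is $\alpha_\ell/\beta_\ell$, where
\[
\alpha_\ell=\min_{2\le i\le q}\big|\rho_A^{(\ell)}+\rho_B^{(\ell)}\lambda_i\big|,\qquad
\beta_\ell=\max_{q<i\le c}\big|\rho_A^{(\ell)}+\rho_B^{(\ell)}\lambda_i\big|.
\]
\end{definition}

The following is the main theorem of YTH, with the hypotheses that their proof uses. Section~\ref{sec:sharp} explains how these differ from the printed ones.

\begin{theorem}\label{thm:main}
The following holds on the probability-one event $E$. Consider the model \eqref{eq:model} with attention maps \eqref{eq:mix} and $\bm B\bm D^{1/2}\bm X\ne\bm 0$. Suppose that, for every $\ell$, we have $\alpha_\ell>0$, and $\sigma^{(\ell)}$ is continuous and a great mapping for both $(\gamma_1^{(\ell)},\gamma_2^{(\ell)},\bm X)$ and $(\gamma_1'^{(\ell)},\gamma_2'^{(\ell)},\bm Y)$. Then for every $L$ the limit
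\[
R_L=\lim_{n\to\infty}\frac{\|\bm V_n^{(L)}\bm D^{1/2}\bm Y\|}{\|\bm V_n^{(L)}\bm D^{1/2}\bm X\|}
\]
exists, and
\begin{equation}\label{eq:bound}
R_L\le R_1\prod_{\ell<L}\theta_\ell,\qquad\text{where}\quad \theta_\ell=\frac{\beta_\ell\,\gamma_2'^{(\ell)}}{\alpha_\ell\,\gamma_1^{(\ell)}}.
\end{equation}
In particular, if there is an $\epsilon>0$ with $\theta_\ell\le1-\epsilon$ for all $\ell$, then
\[
\lim_{L\to\infty}\lim_{n\to\infty}\frac{\|\bm V_n^{(L)}\bm D^{1/2}\bm Y\|}{\|\bm V_n^{(L)}\bm D^{1/2}\bm X\|}=0.
\]
\end{theorem}

\section{Discussion About the Proof}\label{sec:discussion}

\subsection{What Has Been Removed?}

Table~\ref{tab:compare} matches the two proofs step by step. The savings in the first four rows all come from Definition~\ref{def:latent}. An induction hypothesis with an explicit rate has to be restored after each layer, and this calls for quantitative control of the walk, of quotients of frequencies and of the whole attention profile. An $o(1)$ hypothesis calls for none of these. The last row only condenses the original argument.

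\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.18\linewidth}p{0.44\linewidth}p{0.27\linewidth}}
\toprule
Step & YTH (their numbering) & This paper\\
\midrule
Word frequencies & Imported Hoeffding inequality for Markov chains, union bound, estimate for quotients (Theorem 3, Corollary 4, Lemma 6) & A second-moment computation and continuity\\[2pt]
Last occurrences & Every word appears in the second half of the prompt (Corollary 5) & Every word appears infinitely often\\[2pt]
One attention map & Summation by parts, integral comparison, case analysis in $k$ (Theorem 1) & One sum split at $\sqrt k$\\[2pt]
Stacking layers & Propagation of error parameters and Lipschitz constants (Lemmas 7 and 8) & Continuity\\[2pt]
Growing depth & Lemma 9, Corollaries 10 and 11 & Identity \eqref{eq:spectral}\\
\bottomrule
\end{tabular}
\caption{\textbf{The ingredients of the two proofs.}}\label{tab:compare}
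\end{table}

The shorter proof also shows how little is needed. Apart from Lemma~\ref{lem:lln}, it never uses that the tokens form a walk. Any sequence with positive limiting frequencies $\bm\pi$ will do, as long as attention has the form \eqref{eq:mix}. Moreover, the great mapping inequalities are applied to just one matrix per layer, namely $\bm H^{(\ell)}$ in \eqref{eq:latent}, so they need only hold there.

\subsection{Why Do the Hypotheses Differ From the Printed Ones?}\label{sec:sharp}

The gap condition printed in Theorem 2 of YTH is
\begin{equation}\label{eq:printed}
\delta_q\big(\rho_A^{(\ell)}\bm I+\rho_B^{(\ell)}\bm M\big)\,\frac{\gamma_1^{(\ell)}}{\gamma_2'^{(\ell)}}\le1-\epsilon,
\end{equation}
where $\delta_q$ is the ratio of the $q$-th to the $(q+1)$-st absolute eigenvalue after sorting. Their proof rests on their Corollaries 10 and 11. There, $\bm X$ is the dominant non-constant block of $\rho_A^{(\ell)}\bm I+\rho_B^{(\ell)}\bm M$, the gap is $\alpha_\ell/\beta_\ell$, and the contraction factor obtained is the \emph{reciprocal} of the left side of \eqref{eq:printed}. That factor is exactly $\theta_\ell$. Their proof also divides by $\|\bm B\bm D^{1/2}\bm X\|$. Theorem~\ref{thm:main} therefore covers every case that the original argument covers.

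No other proof could do with a weaker gap condition, in the following sense.

\begin{proposition}\label{prop:sharp}
Fix $\mathcal G,\bm X,\bm Y$, weights $\rho$ that do not depend on $\ell$ and give $\alpha_\ell>0$, and numbers $0<s\le t$. On $E$, there is a model as in Theorem~\ref{thm:main}, with linear FFN maps, $\gamma_1^{(\ell)}=s$ and $\gamma_2'^{(\ell)}=t$, such that $R_L=\theta_1^{L-1}$ for all $L$.
\end{proposition}

For example, let $\mathcal G$ be the path on three nodes and let $q=2$. The eigenvalues of $\bm M$, in the order of YTH, are $1,-1,0$.
\begin{enumerate}
\item Take $\rho_A=1$, $s=1$ and $t=2$. The left side of \eqref{eq:printed} is $1/2$ however the eigenvalues are sorted, yet $R_L=2^{L-1}$. So the ratio of the FFN constants has to be inverted.
\item Take $\rho_A=2/3$, $\rho_B=1/3$ and $s=t=1$. With the increasing order in Definition 5 of YTH, the left side of \eqref{eq:printed} is $2/3$. But $\alpha_\ell=1/3$ and $\beta_\ell=2/3$, so again $R_L=2^{L-1}$. So the gap has to be measured between $\bm X$ and $\bm Y$ themselves.
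\end{enumerate}
Finally, the hypothesis $\bm B\bm D^{1/2}\bm X\ne\bm 0$ cannot be dropped. Without it, a model with $\rho_A=1$ and linear FFN maps has a zero denominator for all $n$ and $L$.

\subsection{Are the Rates Lost?}\label{sec:rates}

The main theorem does not need the quantitative context-wise result of YTH (their Theorem 1). A bound of that kind still follows from our decomposition, by estimating its two terms more carefully.

\begin{proposition}\label{prop:rate}
There are a constant $C$ depending only on $\bm P$ and an event of probability at least $0.999$ on which the following holds. Suppose $\|\bm v_k-\bm z_{x_k}\|\le\gamma/\sqrt k$ for all $k\le n$, and $\bm A$ is nice with parameter $\psi$ and reflects $f$. Put $\bm Z'=\bm Z\,\bm Q^f(\bm\pi)^\top$ and $N=\max_y\|\bm z_y\|$. Then, for all $k\le n$,
\[
\big\|(\bm A\mathcal V)_k-\bm z'_{x_k}\big\|\le\frac{2\gamma\sqrt\psi+CN\big(\psi+\sqrt{\log k}\big)}{\sqrt k}.
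\]
\end{proposition}

The numerator stated by YTH is $C\psi(\gamma+N)+C\log n$. In their derivation the logarithm also carries a factor $N$, which is omitted from their last display.

\section{Summary}\label{sec:summary}

The double convergence theorem follows from three facts: word frequencies converge, nice attention preserves vanishing errors, and the limiting attention layer is diagonal on the non-constant graph frequencies. This gives the theorem almost surely, under a sharp gap condition. Whether pre-training produces attention maps of the assumed form, a question raised by YTH, is not addressed here.

\newpage
\appendix

\section{Proofs for Context-wise Convergence}\label{app:context}

\subsection{Proof of Lemma~\ref{lem:lln}}

For $j>c$, the vector $\bm\xi_j=\bm\chi_{j+1}-\bm P^\top\bm\chi_j$ has norm at most $2$ and mean zero given $x_1,\dots,x_j$. These vectors are therefore orthogonal in $L^2$, and their sum
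\begin{equation}\label{eq:martingale}
\bm s_k=\sum_{c<j\le k}\bm\xi_j=k(\bm I-\bm P^\top)\bm p_k+O(1)
\end{equation}
satisfies $\mathbb E\|\bm s_k\|^2\le4k$. The $O(1)$ consists of boundary terms of total norm at most $2c+2$.

Hence $\mathbb E\sum_{m>c}\|\bm s_{m^2}/m^2\|^2<\infty$, so $(\bm I-\bm P^\top)\bm p_{m^2}\to\bm 0$ almost surely. When this happens, every limit point of $\bm p_{m^2}$ in the compact probability simplex is stationary, and so $\bm p_{m^2}\to\bm\pi$. Finally, $\|\bm p_k-\bm p_{m^2}\|\le2(k-m^2)/k\le4/m$ for $m^2\le k<(m+1)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:context}}

Write $\bm v_j=\bm z_{x_j}+\bm e_j$, where $\|\bm e_j\|\le\varepsilon_j$ and $\varepsilon_j\downarrow0$. Grouping positions by their word gives
\begin{equation}\label{eq:split}
\sum_{j\le k}a_{k,j}\bm v_j=\sum_{y\in[c]}m_{k,y}\bm z_y+\sum_{j\le k}a_{k,j}\bm e_j.
\end{equation}
Since $\bm p_k\to\bm\pi$ and $\bm Q^f$ is continuous at $\bm\pi$, \eqref{eq:reflect} gives $m_{k,y}=q^f_{x_k,y}(\bm\pi)+o(1)$. So the first sum on the right is column $x_k$ of $\bm Z\,\bm Q^f(\bm\pi)^\top$, up to $o(1)$. In the second sum, the positions $j\le\sqrt k$ have total weight at most $\psi/\sqrt k$ by \eqref{eq:nice}, and the others have total weight at most $1$. Its norm is therefore at most $\varepsilon_1\psi/\sqrt k+\varepsilon_{\lceil\sqrt k\rceil}$, which tends to zero. \qed

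\section{Proof for Layer-wise Convergence}\label{app:layer}

We prove Theorem~\ref{thm:main}, working on $E$ throughout.

\paragraph{The limit in $n$.}
We show by induction that $\{\bm v_k^{(\ell)}\}$ has a latent representation $\bm Z^{(\ell)}$. For $\ell=1$, take $\bm Z^{(1)}=\bm B$. For the inductive step, the definitions give
\[
\bm Q^{f_A}(\bm\pi)=\bm I,\qquad \bm Q^{f_B}(\bm\pi)=\bm D^{-1}\bm W,\qquad \bm Q^{f_O}(\bm\pi)=\bm 1\bm\pi^\top.
\]
The sink returns $\bm v_1^{(\ell)}$ at every position, and this vector does not depend on $n$ because position $1$ attends only to itself. By Theorem~\ref{thm:context}, the output of $\bm A^{(\ell)}$ thus has latent representation
\begin{equation}\label{eq:latent}
\bm H^{(\ell)}=\bm Z^{(\ell)}\big(\rho_A^{(\ell)}\bm I+\rho_B^{(\ell)}\bm W\bm D^{-1}\big)+\big(\rho_O^{(\ell)}\bm Z^{(\ell)}\bm\pi+\rho_T^{(\ell)}\bm v_1^{(\ell)}\big)\bm 1^\top.
\end{equation}
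As $\sigma^{(\ell)}$ is continuous, $\bm Z^{(\ell+1)}=\sigma^{(\ell)}(\bm H^{(\ell)})$ completes the induction. Every word has positive limiting frequency, so $n_{[x]}\to\infty$, and therefore $\bm V_n^{(L)}\to\bm Z^{(L)}$.

\paragraph{The limit in $L$.}
Multiply \eqref{eq:latent} on the right by $\bm D^{1/2}\bm X$. Since $\bm 1^\top\bm D^{1/2}\bm X=\bm 0$ and $\bm W\bm D^{-1/2}\bm X=\bm D^{1/2}\bm M\bm X=\bm D^{1/2}\bm X\bm\Lambda$, we get
\begin{equation}\label{eq:spectral}
\bm H^{(\ell)}\bm D^{1/2}\bm X=\bm Z^{(\ell)}\bm D^{1/2}\bm X\,\big(\rho_A^{(\ell)}\bm I+\rho_B^{(\ell)}\bm\Lambda\big).
\end{equation}
The same holds with $\bm Y,\bm\Lambda'$ in place of $\bm X,\bm\Lambda$. The last factor is diagonal, with diagonal entries of modulus at least $\alpha_\ell$ for $\bm X$ and at most $\beta_\ell$ for $\bm Y$. The great mapping inequalities at $\bm H^{(\ell)}$ now give
\[
\|\bm Z^{(\ell+1)}\bm D^{1/2}\bm X\|\ge\gamma_1^{(\ell)}\alpha_\ell\,\|\bm Z^{(\ell)}\bm D^{1/2}\bm X\|,\qquad
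\|\bm Z^{(\ell+1)}\bm D^{1/2}\bm Y\|\le\gamma_2'^{(\ell)}\beta_\ell\,\|\bm Z^{(\ell)}\bm D^{1/2}\bm Y\|.
\]
By the first inequality, $\bm Z^{(L)}\bm D^{1/2}\bm X\ne\bm 0$ for all $L$. So $R_L$ exists and equals $\|\bm Z^{(L)}\bm D^{1/2}\bm Y\|/\|\bm Z^{(L)}\bm D^{1/2}\bm X\|$. Dividing the second inequality by the first gives $R_{\ell+1}\le\theta_\ell R_\ell$, which proves \eqref{eq:bound}. If $\theta_\ell\le1-\epsilon$ for all $\ell$, then $R_L\le(1-\epsilon)^{L-1}R_1\to0$. \qed

\section{Proofs for the Discussion}

Nothing in this appendix is used in the proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:sharp}}

We first construct the attention maps. Given $f$, let each row $k\le c$ attend to position $k$, and let each row $k>c$ be uniform on $\{j\le k:x_j\in f(x_k)\}$. Then the left side of \eqref{eq:reflect} is zero. On $E$, the entries of all $\bm p_k$ with $k>c$ are bounded below by some $\eta\in(0,1)$. So $a_{k,j}\le1/(\eta k)$ for $k>c$, and \eqref{eq:nice} holds with $\psi=1/\eta$.

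Take $d=2$ and $\sigma^{(\ell)}(\bm z)=\operatorname{diag}(s,t)\bm z$, which is a great mapping for $(s,t,\bm U)$ whatever $\bm U$ is. Choose $\bm B$ so that the first row of $\bm B\bm D^{1/2}$ is the transpose of a column of $\bm X$ attaining $\alpha_1$, and its second row is the transpose of a column of $\bm Y$ attaining $\beta_1$. Then $\bm B\bm D^{1/2}\bm X$ and $\bm B\bm D^{1/2}\bm Y$ each have one non-zero entry, equal to $1$, in the first and second row respectively. By \eqref{eq:spectral}, each layer multiplies the moduli of these entries by $s\alpha_1$ and $t\beta_1$, and leaves the other entries zero. Hence $R_L=\big(t\beta_1/(s\alpha_1)\big)^{L-1}=\theta_1^{L-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

We bound the two sums on the right of \eqref{eq:split}, starting with the second. Taking $j=k$ in \eqref{eq:nice} shows that $\psi\ge1$. A random position $J$ drawn from row $k$ of $\bm A$ thus satisfies $\Pr(J\le u)\le\psi u/k$ for every real $u>0$. So the second sum has norm at most
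\[
\gamma\,\mathbb E J^{-1/2}=\gamma\int_0^\infty\Pr(J<t^{-2})\,\mathrm dt\le\gamma\int_0^\infty\min\Big\{1,\frac{\psi}{kt^2}\Big\}\,\mathrm dt=2\gamma\sqrt{\psi/k}.
\]

For the first sum we use the inequality of \citet{azuma}: a sum of at most $k$ martingale differences with values in $[-1,1]$ exceeds $t$ in modulus with probability at most $2e^{-t^2/(2k)}$. Apply it to each coordinate of $\bm s_k$ with $t=K\sqrt{k\log k}$, where $K$ is so large that $2c\sum_{k>c}k^{-K^2/2}\le0.001$. By \eqref{eq:martingale}, with probability at least $0.999$,
\[
\|(\bm I-\bm P^\top)(\bm p_k-\bm\pi)\|=O\big(\sqrt{(\log k)/k}\big)\qquad\text{for all }k>c.
\]
Here and below, implied constants depend only on $\bm P$. The matrix $\bm I-\bm P^\top$ is injective on vectors with zero sum, since otherwise $\bm\pi$ could be perturbed to a second stationary distribution. So the same bound holds for $\|\bm p_k-\bm\pi\|$. Each of the finitely many functions $\bm Q^f$ is bounded, and smooth near $\bm\pi$, so $\|\bm Q^f(\bm p_k)-\bm Q^f(\bm\pi)\|=O(\|\bm p_k-\bm\pi\|)$. Together with \eqref{eq:reflect}, this gives
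\[
\Big\|\sum_{y\in[c]}m_{k,y}\bm z_y-\bm z'_{x_k}\Big\|\le\frac{CN\big(\psi+\sqrt{\log k}\big)}{\sqrt k}
\]
for $k>c$. For $k\le c$ the left side is at most $2N$, so the bound holds there too once $C\ge2\sqrt c$. \qed

\end{document}
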